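# Geometric Scattering Cascades Match Color Refinement at Nearly Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric scattering builds node representations from a cascade of fixed diffusion wavelets and pointwise nonlinearities, with no weights between the layers. Wenkel, Min, Hirn, Perlmutter and Wolf gave a sufficient condition for such a cascade to discriminate two nodes, which rests on a non-cancellation hypothesis. We replace it by a necessary and sufficient condition. For a large class of analytic nonlinearities, including softplus, scattering discriminates two nodes of a connected weighted graph exactly when color refinement does. Three scalar channels handle all pairs of nodes at once, and one suffices if the graph is not bipartite. For softplus, we determine the required depth to within six layers, for every input and every pair. The pairs covered by the earlier condition turn out to need only one wavelet. Finally, among analytic Lipschitz nonlinearities with $\sigma'(0)\neq0$, we identify exactly those that attain the power of color refinement.

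## 1 Introduction

Graph neural networks (GNNs) learn from relational data by combining the features of each node with those of its surroundings. A network can give two nodes different labels only if it gives them different representations. The set of node pairs that an architecture can discriminate is therefore a basic measure of its power.

Geometric scattering [3], [4], [5] produces representations by alternating band-pass wavelet filters with a nonlinearity. Wenkel et al. [1] use such cascades as channels of a hybrid GNN. Their main result, [1, Theorem 2], concerns two nodes with isomorphic neighborhoods and features determined by the local topology. It assumes that features or degrees differ at some pair of corresponding nodes, that the nonlinearity is strictly monotonic, and that there is *no coincidental correspondence*. The last hypothesis says that the difference does not cancel as it diffuses toward the two nodes. The conclusion is that some cascade discriminates them.

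This leaves open what happens when cancellation occurs. Message-passing networks overcome cancellation by choosing weights in each layer, and so reach the power of color refinement, also called the one-dimensional Weisfeiler–Leman test. A scattering cascade has no such weights. After its input map it has no biases, skip connections or mixing of channels, and each of its filters has a kernel. The only choice in a layer is an integer, the wavelet scale.

Our main contribution is to show that this choice is enough. For the nonlinearities we consider, all hypotheses of [1, Theorem 2] on the two nodes can be replaced by one, which is also necessary: color refinement separates them. For softplus, the least depth of a discriminating cascade lies between $T$ and $T+6$, where $T$ is the number of rounds needed by an explicit refinement procedure. Consequently, on a connected graph, scalar cascades of depth at most $T+6$ are as discriminative as any network with $T$ layers of diffusion filters, whatever its width and weights. We also show that the conclusion can fail for the hyperbolic tangent and the logistic sigmoid, although both are strictly monotonic.

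Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 states the results and outlines the main proof, and Sec. 5 concludes. Complete proofs are in the appendix.

## 2 Related Work

The scattering transform is due to Mallat [2] and was carried over to graphs in [3], [4], [5]. Its use at the node level was studied on special families of graphs in [6], and in greater generality in [1]. The latter is the closest predecessor of this paper. In [7], scattering with the absolute value is shown not to be injective on signals, even up to sign. We know of no earlier characterization of the node pairs that a scattering cascade discriminates.

The comparison of GNNs with color refinement goes back to [8], [9]. It was extended to degree-normalized networks in [10] and to spectral networks in [11], [12]. Our Proposition 1 is an upper bound of this familiar kind. Amir et al. [13] and Bravo et al. [14] show that one channel with an analytic non-polynomial activation attains the power of color refinement. Their networks use sum aggregation and freely chosen real weights in each layer, so these results do not apply to scattering cascades. Indeed, the logistic sigmoid succeeds in their setting and can fail in ours.

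On the role of depth, [15] studies the limits of a single layer of multi-hop filters. Gai et al. [16] prove that spectral invariant GNNs can need linearly many iterations. The diffusion refinement below is a coarser relative of their walk refinement, since it retains only sums over color classes.

Our proofs borrow two ideas. One is the use of Taylor coefficients to obtain linear independence from dilates of an analytic function, as in [14]. The other is to follow the dimension of a reachable set, as in discrete-time control theory [17].

## 3 Geometric Deep Learning Background

### 3.1 Graph Signal Processing

Let $G$ be an undirected graph on a set $V$ of $n$ nodes, with positive edge weights and no isolated nodes. Let $W$ be its weighted adjacency matrix, $d_u$ the degree of $u$, and $D$ the diagonal degree matrix. Put $\operatorname{vol}(B)=\sum_{u\in B}d_u$. We write $\mathbf 1_C$ for the indicator of $C\subseteq V$, and $\mathbf 1=\mathbf 1_V$. Node features form an arbitrary matrix $X\in\mathbb R^{n\times d_X}$ with rows $X[u]$.

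Set
$$R=WD^{-1},\qquad P=\tfrac12(I+R).$$
The matrix $P$ is diagonalizable with spectrum in $[0,1]$. Let $E_\omega$ be its spectral projections, with $E_0=0$ if $0$ is not an eigenvalue. Let $\Omega$ be the set of eigenvalues in $(0,1)$, and put
$$\Pi=\sum_{\omega\in\Omega}E_\omega,\qquad N=I-\Pi=E_0+E_1,\qquad H=\operatorname{range}\Pi .$$

A *block* is a non-bipartite component of $G$, or one side of a bipartite component. Let $u$ lie in the component $K$ and the block $B$. If $K$ is bipartite, let $s=\pm1$ mark its two sides, and otherwise let $s=0$. The standard description of the extreme eigenspaces gives
$$
(E_1z)[u]=\frac{d_u\sum_{a\in K}z[a]}{\operatorname{vol}(K)},\quad
(E_0z)[u]=\frac{s_ud_u\sum_{a\in K}s_az[a]}{\operatorname{vol}(K)},\quad
(Nz)[u]=\frac{d_u\sum_{a\in B}z[a]}{\operatorname{vol}(B)}. \tag{1}
$$
Each row of $R^j$ is nonnegative and supported in a single block.

### 3.2 Geometric Scattering

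We use the construction of [1]. The wavelets are
$$\Psi_0=I-P,\qquad \Psi_k=P^{2^{k-1}}-P^{2^k}\quad(k\ge1).$$
A path $p=(k_1,\dots,k_m)$ of *order* $m\ge1$ defines the cascade
$$U_p=\Psi_{k_m}\circ\sigma\circ\Psi_{k_{m-1}}\circ\cdots\circ\sigma\circ\Psi_{k_1},$$
where $\sigma$ acts entrywise. A configuration $(p,\Theta)$ *discriminates* $v$ and $w$ if $U_p(X\Theta)[v]\ne U_p(X\Theta)[w]$. The features in [1] are $\sigma(U_p(X\Theta))$, which discriminate the same pairs whenever the outermost nonlinearity is injective.

We write $\operatorname{ord}(v,w)$ for the least order of a discriminating configuration, and set it to $\infty$ if there is none.

### 3.3 Color Refinement

Every wavelet annihilates $E_1X$. Moreover, rescaling the weights of one component does not change $P$. We therefore use the normalized data
$$\bar X=X-E_1X,\qquad \bar d=E_1\mathbf 1 .$$

**Definition 1 (Diffusion Refinement).** Put $\chi_0(u)=(\bar X[u],\bar d_u)$ and
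$$\chi_{i+1}(u)=\Big(\chi_i(u),\ \big((R^j\mathbf 1_C)[u]\big)_{j\ge1,\ C\text{ a class of }\chi_i}\Big).$$
Let $\operatorname{rd}(v,w)$ be the least $i$ with $\chi_i(v)\neq\chi_i(w)$, or $\infty$ if there is none. *Color refinement* is the same procedure with $j=1$ only.

On a connected graph, $\chi_0$ has the same classes as $u\mapsto(X[u],d_u)$. Degrees are then constant on classes, so $R\mathbf 1_C$ is a positive multiple of $W\mathbf 1_C$. Color refinement in our sense is thus the usual algorithm, started from features and degrees.

Both procedures end in the same *stable partition* after at most $n-1$ rounds. Indeed, diffusion refinement is at least as fine in every round. Conversely, let $\mathcal V$ be the space of signals that are constant on the stable classes of color refinement. Since $R\mathcal V\subseteq\mathcal V$, induction shows that $\mathcal V$ contains the class indicators of every $\chi_i$.

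## 4 Theory of Scattering Cascades

We begin with a limit that holds for every nonlinearity.

**Proposition 1.** *Always $\operatorname{rd}(v,w)\le\operatorname{ord}(v,w)$. More generally, consider a network of any width that starts from $(\bar X,\bar d)$ and alternates $m$ banks of polynomial filters in $P$ with arbitrary node-wise maps shared by all nodes. Its output is constant on the classes of $\chi_m$.*

*Proof.* A polynomial in $P$ sends a signal that is constant on $\chi_i$-classes to one that is constant on $\chi_{i+1}$-classes. Node-wise maps preserve constancy on classes. Scattering is a special case because $\Psi_kX=\Psi_k\bar X$. ∎

We next locate the result of [1] on this scale. Under the hypotheses of [1, Theorem 2], the two nodes $v$ and $w$ have equal features. By [1, Lemma 1], they also satisfy $(P^rX)[v]\ne(P^rX)[w]$, where $r$ is the distance to the nearest structural difference. The cascade built there has one wavelet for each nonzero binary digit of $r$. In fact one wavelet is enough, possibly at a coarser scale.

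**Proposition 2.** *If $X[v]=X[w]$ and $(P^rX)[v]\ne(P^rX)[w]$ for some $r\ge1$, then $(\Psi_kX)[v]\ne(\Psi_kX)[w]$ for some $k\le n-1$.*

The proof is in Appendix A.1. Thus [1, Theorem 2] concerns only pairs with $\operatorname{rd}(v,w)\le1$. To reach all pairs with finite $\operatorname{rd}$, we use the following nonlinearities.

**Definition 2 (Admissibility).** The pair $(\sigma,X)$ is *admissible* if

- (a) $\sigma$ is real-analytic on $\mathbb R$ and $\sigma'(0)\ne0$;
- (b) $\sigma(x)+\sigma(-x)$ is not a polynomial;
- (c) $\sigma(0)\neq0$, or $\mathbf 1$ lies in the column space of $X$.

**Definition 3 (Soft Rectifier).** A real-analytic $\sigma$ is a *soft rectifier* if $\sigma(x)=\max(x,0)+\eta(|x|)$, where, for some $c>0$ and all large $x$, we have $\eta(x)\ne0$ and $\eta'(x)/\eta(x)\le-c$.

A soft rectifier satisfies (a) because $\sigma(x)-\sigma(-x)=x$. It satisfies (b) because its even part grows linearly. Softplus, SiLU and GELU are soft rectifiers, with $\eta(x)$ equal to $\log(1+e^{-x})$, $-x/(1+e^x)$ and $-x\Phi(-x)$, where $\Phi$ is the normal distribution function. Softplus is strictly increasing and admissible for every $X$. The other two are admissible if, for example, $X$ is one-hot or has a nonzero constant column.

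**Theorem 1.** *Let $(\sigma,X)$ be admissible and let $T\ge0$ be an integer. There is an order $M\le T+n+5$ such that, for almost every $\theta\in\mathbb R^{d_X}$, some path $(k_1,\dots,k_M)$ has the following property. Whenever $\chi_T(v)\neq\chi_T(w)$, at least one of the scalar signals*
$$U_{(k_1,\dots,k_M)}(X\theta),\qquad U_{(k_1,\dots,k_{M-1},0)}(X\theta),\qquad U_{(0)}(X\theta)$$
*takes different values at $v$ and $w$.*

*If $G$ has no bipartite component, the first signal alone suffices. If $\sigma$ is a soft rectifier, one can take $M=T+6$.*

Combining this with Proposition 1 gives the exact power of scattering.

**Corollary 1.** *For admissible $(\sigma,X)$, some scattering configuration discriminates $v$ and $w$ if and only if color refinement separates them. In that case $\operatorname{ord}(v,w)\le 2n+4$. If in addition $\sigma$ is a soft rectifier, then*
$$\operatorname{rd}(v,w)\le\operatorname{ord}(v,w)\le\operatorname{rd}(v,w)+6 .$$

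In particular, a pair separated by $T$ rounds of color refinement is discriminated by a softplus cascade of order at most $T+6$, however large the graph is. The proof also shows that an affine readout is sufficient (Appendix A.7).

**Corollary 2.** *Let $G$ be connected and non-bipartite, and let $(\sigma,X)$ be admissible. The space $\mathcal V$ is spanned by $\mathbf 1$ and at most $n$ scattering features $\sigma(U_p(X\theta))$ of order at most $2n+5$.*

For Lipschitz nonlinearities satisfying (a), the remaining assumptions are exactly what is needed (Appendix A.8).

**Theorem 2.** *Let $\sigma$ be real-analytic and Lipschitz, with $\sigma'(0)\neq0$. The following are equivalent.*

1. *For every connected $G$ and every $X$, scattering discriminates all pairs that color refinement separates.*
2. *$\sigma(0)\neq0$, and $\sigma-\sigma(0)$ is not odd.*

**Remark 1.** The hyperbolic tangent and the logistic sigmoid violate the second condition. Hence strict monotonicity, the assumption on $\sigma$ in [1], would not suffice for Theorem 1.

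**Remark 2.** For each $r\ge1$, Appendix A.9 gives a connected unweighted graph with $8(r+1)$ nodes and maximum degree $8$ that contains a pair with $\operatorname{rd}(v,w)=r$, the features being the degrees. So every positive value of $T$ is relevant, and the bound $2n+4$ has the right order of growth. This parallels the linear lower bound of [16].

The proof of Theorem 1 treats the wavelet scales as continuous parameters.

**Notation 1.** For $t\in\mathbb R$ let
$$\psi_\omega(t)=\omega^t-\omega^{2t},\qquad \Psi(t)=\sum_{\omega\in\Omega}\psi_\omega(t)E_\omega .$$
Then $\Psi_k=\Psi(2^{k-1})$ for $k\ge1$. Also $\Psi(0)=0$, and $\Psi(t)$ is invertible on $H$ for $t\ne0$.

(i) Define analytic functions of $(\theta,t_1,\dots,t_m)$ by
$$z_0=X\theta,\qquad y_m=\Psi(t_m)z_{m-1},\qquad z_m=\sigma(y_m).$$

(ii) Let $A_0$ be the column space of $X$. For $m\ge1$, let $L_m$ be the span of all values of $y_m$, and let $A_m$ be the span of $\mathbf 1$ and all values of $z_m$.

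(iii) Write $a\equiv_m b$ if $y[a]=y[b]$ for all $y\in L_m$. Call $a$ and $b$ *opposite at level $m$* if $y[a]=-y[b]$ for all $y\in L_m$. Write $a\approx_m b$ if either condition holds. This is an equivalence relation. The nodes at which all of $L_m$ vanishes, if any, form its *null class*.

(iv) Layer $m\ge1$ is *full* if $A_m$ contains $L_m$ and the indicator of every $\approx_m$-class.

**Lemma 1.** *Let $(\sigma,X)$ be admissible.*

1. *$L_m\subseteq L_{m+1}$ for $m\ge1$, and $E_\omega A_m\subseteq L_{m+1}$ for $m\ge0$ and $\omega\in\Omega$.*
2. *Let layer $m'$ be full and let $m>m'$. If a node has an opposite at level $m$, then its block lies in one $\approx_{m'}$-class.*

**Lemma 2.** *If $(\sigma,X)$ is admissible, at most $n-1$ layers are not full. If moreover $\sigma$ is a soft rectifier, every layer is full.*

**Lemma 3.** *Let $h(\theta,t_1,\dots,t_M)=\tilde h\big(\theta,(\omega^{t_i})_{\omega\in\Omega,\,i\le M}\big)$, where $\tilde h$ is real-analytic on the whole Euclidean space. If $h\not\equiv0$, then for almost every $\theta$ there are integers $k_i\ge1$ with $h(\theta,2^{k_1-1},\dots,2^{k_M-1})\ne0$.*

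*Proof Sketch for Theorem 1.* Consider the signals reachable after $m$ layers as the scales vary. Their dimension never decreases and is at most $n-1$. When a layer fails to increase it, its input set is locally invariant under dilation. The earlier scales then supply the scalar weight that the architecture lacks, and the layer is full. For soft rectifiers, fullness follows directly by letting $t_m\to-\infty$.

A full layer performs one round of diffusion refinement, except that it may confuse opposite nodes. By Lemma 1, this can spoil at most one round for each of the at most four blocks relevant to a given pair. The two channels ending in $\Psi_0$ recover the eigenvalue $0$, which all other wavelets annihilate. Finally, Lemma 3 returns us to dyadic scales. The complete argument is in Appendices A.2–A.6.

## 5 Conclusion

We have characterized the node pairs that geometric scattering discriminates with an admissible nonlinearity. The wavelet scales alone give a cascade the full power of color refinement, with no assumption against cancellation. With softplus, removing all channel mixing and all internal weights from a network of diffusion filters costs at most six layers.

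These are statements in exact arithmetic. Theorem 1 gives no explicit bound on the scales or on the gap between two representations, whereas the cascade of [1] has a receptive field of radius $r$. Our method also needs analyticity, so it does not cover the absolute value. Both questions remain open.

## Appendix A

We repeatedly use the fact that the zero set of a nonzero real-analytic function on a Euclidean space has measure zero.

### A.1 Proof of Proposition 2

Choose a column $x$ of $X$ with $(P^rx)[v]\neq(P^rx)[w]$, and put
$$g(t)=\sum_{\omega>0}\big((E_\omega x)[v]-(E_\omega x)[w]\big)\,\omega^t .$$
For integers $t\ge1$ we have $g(t)=(P^tx)[v]-(P^tx)[w]$, so $g(r)\neq0$. A nonzero real combination of at most $n$ real exponentials has at most $n-1$ real zeros, by induction and Rolle's theorem. Hence $g(2^j)\ne0$ for some $0\le j\le n-1$.

Now $\sum_{k=0}^j\Psi_k=I-P^{2^j}$ and $x[v]=x[w]$. So some $\Psi_kx$ with $k\le j$ differs at $v$ and $w$. ∎

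### A.2 Proof of Lemma 1

*Part 1.* The functions $\psi_\omega$ are linearly independent, because the largest $\omega$ in any combination dominates as $t\to\infty$. Therefore
$$L_m=\operatorname{span}\{E_\omega z:\ \omega\in\Omega,\ z\text{ a value of }z_{m-1}\}. \tag{2}$$
The span of the values of $z_m$ contains every value of
$$\partial_{t_m}z_m\big|_{t_m=0}=-\sigma'(0)\sum_{\omega\in\Omega}(\log\omega)\,E_\omega z_{m-1}.$$
Applying $E_\omega$ and using (2) at level $m+1$ gives $E_\omega z_{m-1}\in L_{m+1}$. Hence $L_m\subseteq L_{m+1}$.

By (2), it remains to show that $E_\omega\mathbf 1\in L_2$. If $\sigma(0)\ne0$, this holds because $z_1=\sigma(0)\mathbf 1$ at $t_1=0$. Otherwise $\mathbf 1\in A_0$, and $E_\omega\mathbf 1\in L_1\subseteq L_2$.

*Part 2.* Let $a$ and $b$ be opposite at level $m$. Then $a\approx_{m'}b$, since $L_{m'}\subseteq L_m$. Let $C$ be any $\approx_{m'}$-class other than theirs. By fullness and Part 1, $\Pi\mathbf 1_C\in L_{m'+1}\subseteq L_m$. Thus
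$$0=(\Pi\mathbf 1_C)[a]+(\Pi\mathbf 1_C)[b]=-(N\mathbf 1_C)[a]-(N\mathbf 1_C)[b].$$
By (1), $N\mathbf 1_C$ is nonnegative, and it is positive on every block that meets $C$. So $C$ does not meet the block of $a$. ∎

### A.3 Proof of Lemma 2: General Nonlinearities

Call $y\in L_m$ *generic* if it vanishes only on the null class and if $|y[a]|=|y[b]|$ holds only when $a\approx_mb$. By analyticity, $y_m$ is generic for almost all parameters.

**Step 1: Ranks do not decrease.** For $m\ge0$ put $x_m=\Pi z_m$, and let $\rho_m$ be the largest rank of the differential $\mathrm dx_m$. Then $\rho_m\le\dim H\le n-1$. For $m\ge1$,
$$\mathrm dx_m=\Pi\,\operatorname{diag}(\sigma'(y_m))\,\mathrm dy_m ,$$
and $\mathrm dy_m$ takes values in $H$.

At $t_m=0$, the operator $\Pi\operatorname{diag}(\sigma'(y_m))$ acts on $H$ as $\sigma'(0)I$. It is therefore invertible on $H$ for a nonempty open set of parameters. This set meets the dense set on which $\mathrm dy_m$ has its largest rank. So the largest rank of $\mathrm dy_m$ is also $\rho_m$.

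Since $y_m=\Psi(t_m)x_{m-1}$ and $\Psi(t_m)$ is invertible on $H$ for $t_m\neq0$, we get $\rho_m\ge\rho_{m-1}$. The inequality is strict for at most $n-1$ values of $m$. It suffices to show that layer $m$ is full whenever $\rho_m=\rho_{m-1}$.

**Step 2: Equal ranks give dilations.** By the constant rank theorem, there is a nonempty open set $O$ of parameters that $x_{m-1}$ maps submersively onto an embedded submanifold $\mathcal S\subseteq H$ of dimension $\rho_{m-1}$. Let $x=x_{m-1}(\tau)$ with $\tau\in O$, and let $t>0$. The image of $\mathrm dy_m$ at $(\tau,t)$ is
$$\Psi(t)\operatorname{Tan}_x\mathcal S+\mathbb R\,\Psi'(t)x .$$
The first summand already has the largest possible dimension $\rho_m$, so it contains the second. Inverting $\Psi(t)$ on $H$ and multiplying by $t$, we obtain
$$\sum_{\omega\in\Omega}\frac{t\,\psi_\omega'(t)}{\psi_\omega(t)}\,E_\omega x\in\operatorname{Tan}_x\mathcal S .$$
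Each $\psi_\omega$ has a simple zero at $0$, so each coefficient tends to $1$ as $t\to0$. Hence $x\in\operatorname{Tan}_x\mathcal S$ for every $x\in\mathcal S$.

The radial vector field is thus tangent to $\mathcal S$. Following its flow shows that, for each $x\in\mathcal S$, we have $sx\in\mathcal S$ for all $s$ near $1$.

**Step 3: Dilations give fullness.** Let $y$ be a value of $y_m$ on $O\times\mathbb R$. By Step 2, $sy$ is a value of $y_m$ for $s$ near $1$, and so $\sigma(sy)\in A_m$. By analyticity, this membership holds for every real $s$. Differentiating at $s=0$ gives
$$\sigma^{(j)}(0)\,y^j\in A_m\qquad(j\ge1),$$
with powers taken entrywise. The values of $y_m$ on the open set $O\times\mathbb R$ span $L_m$. The case $j=1$ therefore yields $L_m\subseteq A_m$.

Now choose such a $y$ that is generic. By (b), there are infinitely many even $j\ge2$ with $\sigma^{(j)}(0)\ne0$. For these,
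$$y^j=\sum_C\alpha_C^{\,j}\,\mathbf 1_C\in A_m ,$$
where $C$ runs over the non-null $\approx_m$-classes and the numbers $\alpha_C>0$ are distinct. Divide by the largest $\alpha_C^{\,j}$ and let $j\to\infty$. The corresponding indicator lies in $A_m$. Subtracting its term and repeating gives all non-null classes. The null class follows because $\mathbf 1\in A_m$. ∎

### A.4 Proof of Lemma 2: Soft Rectifiers

Fix $m\ge1$. Fix $\theta,t_1,\dots,t_{m-1}$ so that $f(t)=y_m(\theta,t_1,\dots,t_{m-1},t)$ is generic for some $t$.

Let $\mathcal E$ be the space of finite real combinations of the functions $\gamma^t$ with $0<\gamma<1$. Every nonzero member of $\mathcal E$ tends to $+\infty$ or $-\infty$ as $t\to-\infty$. Each coordinate $f_a$ of $f$ lies in $\mathcal E$. It is nonzero outside the null class $C_0$, and $f_a\pm f_b\not\equiv0$ unless $a\approx_mb$.

For a non-null class $C$, put $F_C=|f_a|$ with $a\in C$. For all sufficiently negative $t$, the functions $F_C$ and $\max(f_a,0)$ agree with members of $\mathcal E$. Consequently, as $t\to-\infty$,
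$$F_C\to\infty,\qquad F_C-F_{C'}\to\pm\infty\quad(C\ne C'). \tag{3}$$

Let $\ell$ be a linear functional that vanishes on $A_m$. Then
$$0=\ell(\sigma(f))=\ell(\max(f,0))+\eta(0)\,\ell(\mathbf 1_{C_0})+\sum_{C\ne C_0}\ell(\mathbf 1_C)\,\eta(F_C).$$
The last sum tends to $0$, since $\eta$ decays exponentially. The first term is therefore bounded as $t\to-\infty$. As it agrees with a member of $\mathcal E$, it vanishes for all sufficiently negative $t$. The constant second term must then be zero, and so the last sum vanishes for those $t$ as well.

Suppose that $\ell(\mathbf 1_C)\neq0$ for some $C\neq C_0$. By (3), we can choose among these classes the one whose $F_C$ is eventually smallest. For every other such class $C'$, integrating $\eta'/\eta\le-c$ gives
$$\left|\frac{\eta(F_{C'})}{\eta(F_C)}\right|\le e^{-c(F_{C'}-F_C)}\to0 .$$
Dividing the sum by $\eta(F_C)$ now gives $\ell(\mathbf 1_C)=0$, a contradiction.

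Hence $A_m$ contains the indicators of all non-null classes. It contains $\mathbf 1_{C_0}$ too, since $\mathbf 1\in A_m$. Finally, $\sigma(x)-x/2$ is even. So every value of $\sigma(y_m)-y_m/2$ is constant on $\approx_m$-classes and lies in $A_m$. This gives $L_m\subseteq A_m$. ∎

### A.5 Proof of Lemma 3

The claim is immediate if $\Omega$ is empty. Otherwise, first let $g(t)=\tilde g((\omega^t)_{\omega\in\Omega})$, with $\tilde g$ real-analytic everywhere and $g\not\equiv0$. Expand $\tilde g$ at the origin and collect terms. For all large $t$, this gives an absolutely convergent series
$$g(t)=\sum_{i\ge0}c_i\gamma_i^{\,t},\qquad 1=\gamma_0>\gamma_1>\cdots .$$
Here the $\gamma_i$ are the distinct products of elements of $\Omega$. They can be listed in decreasing order because only finitely many exceed any positive number.

By analyticity, some $c_i$ is nonzero. For the least such $i$, dominated convergence gives $\gamma_i^{-t}g(t)\to c_i$. Thus $g(t)\neq0$ for all large $t$.

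Now choose $t^*\in\mathbb R^M$ with $h(\cdot,t^*)\not\equiv0$. Then $h(\theta,t^*)\ne0$ for almost every $\theta$. Fix such a $\theta$. By the one-variable statement, we can replace $t_1^*$ by any sufficiently large power of two and keep $h$ nonzero. Do the same for $t_2^*,\dots,t_M^*$ in turn. ∎

### A.6 Proof of Theorem 1

Let $m_0<m_1<\dots<m_{T+4}$ be the first $T+5$ full layers, and set $M=m_{T+4}+1$. By Lemma 2, $M\le T+n+5$, and $M=T+6$ for a soft rectifier.

Put $\mathcal A=A_0+A_{M-1}$. By (c), the values of $z_0$ and $z_{M-1}$ span $\mathcal A$. By Lemma 1, $E_\omega\mathcal A\subseteq L_M$ for $\omega\in\Omega$. To each node $a$ attach the linear functional
$$\beta_a:\mathcal A\to\mathbb R,\qquad \beta_a(z)=(E_0z)[a]/\bar d_a .$$
By (1), $\beta$ is constant on blocks and changes sign along every edge. It vanishes on non-bipartite components.

Fix $v,w\in V$, and let $V'$ be the union of their components. This set consists of at most four blocks. Say that level $m$ *resolves round $i$* if, for all $a,b\in V'$,
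$$a\equiv_mb\ \text{ and }\ \beta_a=\beta_b\quad\Longrightarrow\quad\chi_i(a)=\chi_i(b).$$
Since the spaces $L_m$ increase, this property passes to all higher levels.

**Step 1: Level 2 resolves round 0.** Let $a\equiv_2b$ and $\beta_a=\beta_b$. For every node $u$,
$$1-(\Pi\mathbf 1)[u]=(N\mathbf 1)[u]=\bar d_u\big(1+\beta_u(\mathbf 1)\big)>0 .$$
Since $\Pi\mathbf 1\in L_2$, it follows that $\bar d_a=\bar d_b$. Then $\beta_a=\beta_b$ gives $(E_0X)[a]=(E_0X)[b]$. The columns of $\Pi X$ lie in $L_1\subseteq L_2$, and $\bar X=\Pi X+E_0X$. Hence $\chi_0(a)=\chi_0(b)$.

**Step 2: At least $T$ layers are good.** Call a block *flat at level $m$* if it lies in one $\approx_m$-class. The relations $\approx_m$ become finer as $m$ grows, so a block can cease to be flat only once.

For $1\le q\le T+4$, call $m_q$ *good* if every block of $V'$ that is flat at level $m_{q-1}$ is still flat at level $m_q$. At least $T$ of these layers are good, and all have index at least $2$. By Lemma 1(2), a good layer $m$ has the following property:
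$$\text{if a node of }V'\text{ has an opposite at level }m,\text{ then its block is flat at level }m. \tag{4}$$

**Step 3: A good layer performs one round.** Let $m$ be good, and suppose that level $m$ resolves round $i$. We show that level $m+1$ resolves round $i+1$. Let $a,b\in V'$ satisfy $a\equiv_{m+1}b$ and $\beta_a=\beta_b$. Then $\chi_i(a)=\chi_i(b)$, and in particular $\bar d_a=\bar d_b$.

Let $\mathcal B$ be the span of $L_m$ and the indicators of the $\approx_m$-classes. Layers $m$ and $M-1\ge m$ are both full, so $\mathcal B\subseteq A_m\cap A_{M-1}$. For $z\in\mathcal B$, the following signals agree at $a$ and $b$:

- $z$, because $a\equiv_mb$;
- $E_\omega z$ for $\omega\in\Omega$, because it lies in $L_{m+1}$;
- $E_0z$, because $\beta_a=\beta_b$ and $\bar d_a=\bar d_b$.

By subtraction, $E_1z$ agrees there too. Therefore
$$(R^jz)[a]=(R^jz)[b]\qquad(z\in\mathcal B,\ j\ge1). \tag{5}$$

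Fix $j\ge1$. Let $B_a,B_b\subseteq V'$ be the blocks that support rows $a$ and $b$ of $R^j$. We claim that
$$(R^j\mathbf 1_C)[a]=(R^j\mathbf 1_C)[b]\quad\text{for every }\equiv_m\text{-class }C. \tag{6}$$

Let $\tilde C$ be the $\approx_m$-class containing $C$. If $\tilde C=C$, then (6) is a case of (5). Otherwise $\tilde C$ consists of $C$ and an opposite class $C^-$, and some $y\in L_m$ equals $1$ on $C$ and $-1$ on $C^-$.

By (5), $R^j\mathbf 1_{\tilde C}$ has the same value at $a$ and $b$. If this value is zero, both sides of (6) vanish, since $R^j$ has nonnegative entries. If it is positive, both $B_a$ and $B_b$ meet $\tilde C$. By (4), both are then contained in $\tilde C$. On these blocks $\mathbf 1_C$ coincides with $\frac12(\mathbf 1_{\tilde C}+y)\in\mathcal B$, so (5) again gives (6).

On $B_a\cup B_b$, the functional $\beta$ is constant and equal to $(-1)^j\beta_a$. Since level $m$ resolves round $i$, each $\chi_i$-class $Q$ coincides on $B_a\cup B_b$ with a union of $\equiv_m$-classes. Summing (6) over these classes gives $(R^j\mathbf 1_Q)[a]=(R^j\mathbf 1_Q)[b]$. As $j$ and $Q$ were arbitrary, $\chi_{i+1}(a)=\chi_{i+1}(b)$.

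Steps 1–3 together show that level $M$ resolves round $T$.

**Step 4: Three signals suffice.** Suppose that each of
$$y_M,\qquad \Psi_0z_{M-1},\qquad \Psi_0z_0 \tag{7}$$
agrees at $v$ and $w$ for all parameters. Then $v\equiv_Mw$, and $\Psi_0z$ agrees at $v$ and $w$ for every $z\in\mathcal A$. We have
$$\Psi_0z=E_0z+\sum_{\omega\in\Omega}(1-\omega)E_\omega z ,$$
and the sum lies in $L_M$. Hence $(E_0z)[v]=(E_0z)[w]$ for every $z\in\mathcal A$.

Taking $z=\mathbf 1$ and using $\bar d=\mathbf 1-\Pi\mathbf 1-E_0\mathbf 1$ gives $\bar d_v=\bar d_w$. Thus $\beta_v=\beta_w$, and so $\chi_T(v)=\chi_T(w)$. If $G$ has no bipartite component, then $\beta=0$, and agreement of $y_M$ alone gives this conclusion.

**Step 5: Dyadic scales.** For each pair with $\chi_T(v)\ne\chi_T(w)$, Step 4 provides a signal in (7) whose difference at $v$ and $w$ is not identically zero. If there is no bipartite component, we take $y_M$. The order $M$ does not depend on the pair.

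Let $h$ be the product of these differences over all such pairs. It is a nonzero function of the form treated in Lemma 3. For almost every $\theta$, it is therefore nonzero at some point with $t_i=2^{k_i-1}$. At that point, the signals (7) are the three signals in the theorem. ∎

### A.7 Proof of Corollary 2

Take $T=n-1$ in Appendix A.6. Here $\beta=0$ and $V'=V$, so $\equiv_M$ refines the stable partition. Each $\Psi(t)$ is a polynomial in $P$ that annihilates $E_1X$. It follows that $L_m,A_m\subseteq\mathcal V$ for all $m\ge1$. Hence $\equiv_m$ is the stable partition for all $m\ge M$.

Let $m'<m$ be the first two full layers with index at least $M$. By Lemma 2, $m\le(T+7)+(n-1)=2n+5$. If $\approx_m$ and $\equiv_m$ coincide, then $A_m=\mathcal V$. Otherwise, Lemma 1(2) places the single block $V$ in one $\approx_{m'}$-class. There are then at most two stable classes, and $A_{m'}\supseteq\mathbb R\mathbf 1+L_{m'}=\mathcal V$.

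In both cases $A_q=\mathcal V$ for some $1\le q\le2n+5$. By Lemma 3, a linear functional that vanishes on all values of $z_q$ at dyadic scales vanishes on all values of $z_q$. So $\mathbf 1$ and the features $\sigma(U_p(X\theta))$ of order $q$ span $\mathcal V$. At most $n$ of these features are needed. ∎

### A.8 Proof of Theorem 2

Assume the second condition. The even part of $\sigma$ is Lipschitz and nonconstant. An even Lipschitz polynomial is constant, so (b) holds. Thus $(\sigma,X)$ is admissible for every $X$, and Corollary 1 gives the first condition.

Suppose that $\sigma(0)=0$. Take the path on three nodes, with $X$ the degree vector. Every wavelet annihilates $X$, so every cascade outputs zero. Color refinement separates the middle node from the endpoints.

Suppose that $\sigma-\sigma(0)$ is odd. Take the cycle on $\mathbb Z/6\mathbb Z$, with $X=\mathbf 1_{\{1\}}-\mathbf 1_{\{5\}}$. This signal is antisymmetric under $u\mapsto-u$. The nonlinearity sends an antisymmetric signal to a constant plus an antisymmetric signal. The wavelets commute with the reflection, and they annihilate constants because the graph is regular. So every column of every $U_p(X\Theta)$ is antisymmetric, and vanishes at the nodes $0$ and $3$. Color refinement separates these nodes in one round. ∎

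### A.9 The Graphs of Remark 2

The nodes are the triples $(i,a,\varepsilon)$ with $0\le i\le r$, $a\in\{1,2,3,4\}$ and $\varepsilon\in\{0,1\}$. We call $i$ the tier and $a$ the type. For $1\le i\le r$:

- join each $(i,1,\varepsilon)$ to the four nodes of types $1,2$ in tier $i-1$;
- join each $(i,2,\varepsilon)$ to the four nodes of types $3,4$ in tier $i-1$;
- join $(i,3,\varepsilon)$ and $(i,4,\varepsilon)$ to the four nodes in tier $i-1$ with the same $\varepsilon$.

Also join $(0,a,0)$ to $(0,a,1)$ for $a=1,2$, and join every $(r,a,0)$ to every $(r,b,1)$. The graph is connected. In tier $0$, types $1,2$ have degree $5$ and types $3,4$ have degree $4$. All other nodes have degree $8$. Let $X$ be the degree vector, $v=(r,1,0)$ and $w=(r,2,0)$.

Let $e_i$, $f_i$ and $g_i$ be the signals supported on tier $i$ whose values on the four types are $(1,1,1,1)$, $(1,-1,0,0)$ and $(1,1,-1,-1)$. Put $h=(e_0+g_0)/2$. Counting neighbors gives
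$$
\begin{aligned}
&We_0=4e_1+h,\qquad We_i=4e_{i-1}+4e_{i+1}\ \ (0<i<r),\qquad We_r=4e_{r-1}+4e_r,\\
&Wg_0=4f_1+h,\qquad Wg_i=4f_{i+1}\ \ (0<i<r),\qquad Wf_i=2g_{i-1}\ \ (1\le i\le r).
\end{aligned}
$$

Let $\mathcal V_j$ be the span of $e_0,\dots,e_r$, $g_0,\dots,g_j$ and $f_1,\dots,f_j$. It is the space of signals that are constant on the classes of a partition, and $\mathcal V_0$ contains the indicators of the $\chi_0$-classes. For $j<r$, the subspace $\mathcal V_j+\mathbb Rf_{j+1}$ of $\mathcal V_{j+1}$ is invariant under $W$ and $D^{-1}$, hence under every power of $R$. By induction, the indicators of the $\chi_j$-classes lie in $\mathcal V_j$. Signals in $\mathcal V_{r-1}$ are constant on tier $r$, so $\chi_{r-1}(v)=\chi_{r-1}(w)$.

Conversely, $e_0$ and $g_0$ are constant on $\chi_0$-classes. Let $j<r$, and suppose that $e_i$ and $g_i$ are constant on $\chi_j$-classes for all $i\le j$. The displayed identities show that $e_{j+1}$ and $f_{j+1}$ are constant on $\chi_{j+1}$-classes. So is $g_{j+1}=2f_{j+1}^2-e_{j+1}$. By induction, $f_r$ is constant on $\chi_r$-classes. Since $f_r[v]\ne f_r[w]$, we conclude that $\operatorname{rd}(v,w)=r$. ∎
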